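# The Price of Not Training Your RDB Encoder on Single-Column Threshold Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A relational database (RDB) can be passed to a tabular foundation model by compressing each row's neighborhood into a fixed-length code before any label is seen. Recent work supports doing this one column at a time and without trainable parameters, since the positive weights of a bias-free one-dimensional graph network can be scaled away. But how much must the encoder store once each ReLU layer of that network has a task-dependent threshold? We answer this question for every fixed sequence of mean, max, min and median aggregations. For uniformly random thresholds and a worst-case distribution over neighborhoods of unrestricted size, in-context prediction with root-mean-square error $\varepsilon$ takes $\varepsilon^{-\alpha}$ bits per row. This is both necessary and sufficient up to polylogarithmic factors, and $\alpha$ obeys an explicit recursion. An encoder trained on the task needs only $O(\log(1/\varepsilon))$ bits. With means alone, $\alpha$ equals $1/2$, $8/9$ and $27/23$ at two, three and four hops, and stays below $2$ at every depth. If the last of $H\ge3$ means is replaced by a max, then $\alpha=(H-2)/2$, and if it is replaced by a min, then $\alpha=H-2$. The upper bounds are information-theoretic, with no claim of computational efficiency.

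## 1. Introduction

Single-table foundation models solve new prediction tasks by in-context learning (ICL). To apply them to an RDB, an encoder must turn the variably-sized neighborhood of each target row into one fixed-length sample. Xu et al. (2026a) propose that this encoder compress only within columns, a design they call JUICE. They then show that a one-dimensional (1D) graph neural network (GNN) of this kind has nothing to learn, provided that its weights are positive, its operations are positively homogeneous, and its meta-path does not revisit a table.

The smallest departure from these assumptions is one bias per layer. Such biases describe ordinary database tasks. For example, a customer may contribute the amount by which their average order exceeds a cutoff, and a store the amount by which its average contribution exceeds a second cutoff. A region may then be scored by its mean, best or worst store. The cutoffs change from task to task, so an encoder that sees no labels must preserve enough information for all of them at once.

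We determine how much information this is. Only one column and one meta-path are involved, so the cost comes entirely from vertical compression. Throughout, the number of hops $H$ is fixed, the thresholds are uniformly random, and the distribution of neighborhoods is worst-case. Our contributions are as follows:

- For every sequence of mean, max, min and median aggregations, we prove that any label-blind encoder needs $\varepsilon^{-\alpha}$ bits, up to polylogarithmic factors, to reach error $\varepsilon$. The exponent $\alpha$ is explicit, and the bound allows arbitrary pre-training and any number of ICL samples.

- We match this bound with a parameter-free JUICE encoder and a decoder that uses $O(\varepsilon^{-2}\log(1/\varepsilon))$ ICL samples. Pre-training the encoder therefore cannot improve the exponent, whereas training it on the task reduces the exponent to zero.

- We show that the effect of depth is decided by the aggregators. The exponent stays below $2$ for means alone, but grows linearly with depth when the means are followed by one max or min. When a mode follows a mean, no finite code achieves small error, even at three hops.

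The closest earlier results concern a single sum of hinge functions. With $k$ free parameters, its optimal exponent is $2k/(k+3)$ (Li et al., 2023; Siegel & Xu, 2024). This covers our two-hop exponent $1/2$, which was already known (Andoni et al., 2020). For nested means we prove a strictly larger lower bound for every $k\ge2$, and show that it is optimal. Appendix A discusses related work and the origins of our tools.

## 2. Single-Column RDB Encoders

Fix a numerical column and a meta-path of length $H$ that leads to it from the target table. Unrolling the meta-path from a target row gives a *neighborhood* $G$. This is a finite rooted tree whose leaves all have depth $H$ and carry values in $[0,1]$. Every such tree occurs in an RDB made of a chain of $H+1$ tables.

### 2.1 The Parameter-Free Case

On a meta-path that does not revisit a table, the 1D GNN of Xu et al. (2026a) assigns to a node $v$ of height $h$ the value $\sigma(\mathrm{agg}_h\{w_h\mu_u\})$, where $u$ ranges over the children of $v$. If $\sigma$ and $\mathrm{agg}_h$ are positively homogeneous and $w_h>0$, the weights only rescale the output. This is their Proposition 3.2. A single untrained feature then serves every choice of weights.

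### 2.2 Adding Thresholds

Write $x_+=\max(x,0)$. Given $b\in[0,1]^H$, let each leaf hold its column value, and at height $h=1,\dots,H$ put

$$\mu_v=\big(\mathrm{agg}_h\{\mu_u: u\text{ is a child of }v\}-b_h\big)_+. \tag{1}$$

The value at the root is the label $y_b(G)\in[0,1]$. We use unit weights, since other positive weights only rescale the thresholds and the output. "Median" always means the lower median.

These labels also arise without explicit biases when a table references itself. The layer of Xu et al. (2026a) includes a self term $w_0\mu_v$. Suppose all non-leaf rows have value $1$ and the self weights lie in $[-1,0]$. Before step $h$, all nodes of height at least $h$ hold a common value $c_{h-1}$, so the self term acts as the threshold $b_h=-w_0^{(h)}c_{h-1}$. Since $c_0=1$ and $c_h=c_{h-1}-b_h$, every $b$ with $\sum_h b_h\le1$ is obtained.

### 2.3 Limitations of Existing Analysis

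The compression bound of Xu et al. (2026a, Proposition 4.2) concerns uncertainty about which columns matter. Later counterexamples to column-wise encoding use interactions between columns (Hudovernik et al., 2026; Xu et al., 2026b). Neither applies to (1), where the only column is known to be relevant and the task has just $H$ unknown scalars.

## 3. The Cost of Vertical Compression

### 3.1 Measuring an Encoder in Bits

> A trained encoder needs to store one number, $y_b(G)$. A label-blind encoder does not know $b$, so it must store an approximation of the whole function $b\mapsto y_b(G)$. Its cost is governed by how many distinguishable functions the neighborhoods can produce.

**Definition 3.1.** Let $p$ be a distribution over neighborhoods. Draw $b$ uniformly from $[0,1]^H$, and independently draw $G_1,\dots,G_n,G_{\rm test}$ iid from $p$. A *$B$-bit encoder* is a map $g$ on neighborhoods with at most $2^B$ values. Its risk with a decoder $\hat y$ is

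$$\mathbb E\Big[y_b(G_{\rm test})-\hat y\big(\{g(G_i),y_b(G_i)\}_{i=1}^n,\ g(G_{\rm test})\big)\Big]^2 .$$

Let $B(\varepsilon)$ be the least integer $B\ge0$ such that, for every $p$, some $n$, some $B$-bit encoder and some decoder have risk at most $\varepsilon^2$.

The encoder may depend on $p$ and on the aggregators, which allows unlimited pre-training. It may not depend on $b$. An embedding of $d_z$ numbers stored with $r$ bits each is a $d_zr$-bit encoder.

**Caveats.** The definition is worst-case over $p$ and does not bound the size of a neighborhood. Small neighborhoods can simply be stored. We also place no limit on computation.

### 3.2 The Optimal Exponent

**Definition 3.2.** Start from $(j,k,\alpha)=(0,0,0)$ and read $\mathrm{agg}_2,\dots,\mathrm{agg}_H$ in order, applying these updates from left to right:

$$
\begin{array}{ll}
\text{mean:} & k\leftarrow k+1,\quad \alpha\leftarrow\max\Big\{\alpha,\ \dfrac{2k}{k+3-\alpha}\Big\};\\[2mm]
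\text{max:} & \alpha\leftarrow (j+k)/2;\\[1mm]
\text{min or median:} & j\leftarrow k,\quad \alpha\leftarrow k .
\end{array}\tag{2}
$$

The final value of $\alpha$ is the *exponent* of the sequence.

The first aggregator plays no role because it acts before any threshold. The counter $k$ is the number of effective thresholds, and $j$ counts those in which convexity has been lost.

**Proposition 3.3.** *Fix $H$ and aggregators from $\{\mathrm{mean},\max,\min,\mathrm{median}\}$ with exponent $\alpha$. There is a constant $C$, depending only on $H$, such that for $0<\varepsilon<1/C$,*

$$B(\varepsilon)\ \ge\ \varepsilon^{-\alpha}\log^{-C}(1/\varepsilon) \tag{3}$$

*and*

$$B(\varepsilon)\ \le\ \varepsilon^{-\alpha}\log^{C}(1/\varepsilon). \tag{4}$$

*Bound (4) is attained by an encoder and a decoder that do not depend on $p$, with $n=O(\varepsilon^{-2}\log(1/\varepsilon))$. In contrast, an encoder fitted to that many labeled neighborhoods of the given task attains risk $\varepsilon^2$ with $O(\log(1/\varepsilon))$ bits.*

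The encoder in (4) reads one column together with the keys and learns nothing from data. It is therefore a parameter-free JUICE encoder.

### 3.3 The Effect of Depth

| $\mathrm{agg}_2,\dots,\mathrm{agg}_H$ | Hops $H$ | Exponent $\alpha$ |
|---|---|---|
| no mean | any | $0$ |
| mean | 2 | $1/2$ |
| mean, max | 3 | $1/2$ |
| mean, mean | 3 | $8/9$ |
| mean, min | 3 | $1$ |
| mean, mean, mean | 4 | $27/23$ |
| mean, mean, max, mean | 5 | $6/5$ |
| $k$ means | $k+1$ | $2-(2+o(1))/k$ |
| $k$ means, then max | $k+2$ | $k/2$ |
| $k$ means, then min | $k+2$ | $k$ |

For $k$ means, induction shows that the second term in the maximum always wins. Thus $\alpha_k=2k/(k+3-\alpha_{k-1})$, or equivalently

$$2-\alpha_k=\frac{2(3-\alpha_{k-1})}{k+3-\alpha_{k-1}}.$$

This gives the asymptotic entry in the table. It also shows that $2k/(k+3)<\alpha_k<2$ for every $k\ge2$.

Within this family, then, a label-blind encoder matches a trained one up to polylogarithmic factors exactly when no mean follows a threshold. The RDBLearn system of Xu et al. (2026a) also uses the mode, for which the gap can be unbounded.

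**Proposition 3.4.** *Let $H=3$ with aggregators mean, mean and mode, under any tie-breaking rule. For every $B$ there is a distribution $p$ on which every $B$-bit encoder has risk at least $2^{-20}$, whatever the decoder and the number of ICL samples.*

## 4. Where the Recursion Comes From

This section is an informal guide. Complete proofs are in Appendix B.

### 4.1 Max and Min Layers

A max or min commutes with thresholding, so it adds no effective variable. It does enlarge the set of functions of the existing variables. Earlier means supply affine functions with an open set of slopes, and maxima of these give all convex functions locally. Earlier means also supply kinks in $k$ independent directions. These combine into cones, and minima of cones give all Lipschitz functions locally. The two classes have the classical exponents $k/2$ and $k$.

### 4.2 Mean Layers

A mean layer averages functions $(f(u)-t)_+$, where $t$ is a new threshold. At resolution $1/N$, the output has about $N^k$ degrees of freedom. The crease of one child contributes a signal of $L^2$ size $N^{-3/2}$.

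If the children were affine, about $N^k$ of them would be needed to use all these degrees of freedom. But each child has already aggregated its own rows, and its crease can bend in ways that carry $N^\alpha$ bits. Hence $m=N^{k-\alpha}$ children suffice. Averaging dilutes their signal to

$$N^{-3/2}m^{-1/2}=N^{-(k+3-\alpha)/2}.$$

Having $N^k$ bits at this accuracy gives the exponent $2k/(k+3-\alpha)$. The lower bound shows that the bits of the individual children can be read from their average. The upper bound shows that no other arrangement carries more, apart from what a single child already holds.

## 5. Discussion

Proposition 3.3 separates two meanings of training an encoder. For the tasks in (1), pre-training saves at most polylogarithmic factors in the worst case, which supports the JUICE design. Training $H$ scalars on the task itself saves a polynomial factor whenever a mean follows a threshold. So Proposition 3.2 of Xu et al. (2026a) cannot be extended to biases by concatenating a fixed number of untrained features of logarithmic precision.

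We have not classified sequences containing sums, standard deviations or modes, nor networks with negative message weights. We also leave open the exact logarithmic factors, and whether an efficient SQL computation can attain (4).

## Impact Statement

This work is theoretical. Its bounds describe worst-case databases and should not be read as predictions of benchmark performance.

## References

Andoni, A., Burns, C., Li, Y., Mahabadi, S., and Woodruff, D. P. Streaming complexity of SVMs. *APPROX/RANDOM*, 2020.

Bourgain, J., Lindenstrauss, J., and Milman, V. Approximation of zonoids by zonotopes. *Acta Mathematica*, 162, 1989.

Bronshtein, E. M. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17, 1976.

Candès, E. J. Harmonic analysis of neural networks. *Applied and Computational Harmonic Analysis*, 6, 1999.

Carl, B., Kyrezi, I., and Pajor, A. Metric entropy of convex hulls in Banach spaces. *Journal of the London Mathematical Society*, 60, 1999.

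Corso, G., Cavalleri, L., Beaini, D., Liò, P., and Veličković, P. Principal neighbourhood aggregation for graph nets. *NeurIPS*, 2020.

E, W. and Wojtowytsch, S. On the Banach spaces associated with multi-layer ReLU networks. arXiv:2007.15623, 2020.

Hudovernik, V., López, F., Kocijan, V., Nitta, A., Lenssen, J. E., Leskovec, J., and Fey, M. KumoRFM-2: Scaling foundation models for relational learning. arXiv:2604.12596, 2026.

Kolmogorov, A. N. and Tikhomirov, V. M. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14, 1959.

Li, Y., Lin, H., and Woodruff, D. P. The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. *SODA*, 2023. arXiv:2211.07132.

Matoušek, J. Improved upper bounds for approximation by zonotopes. *Acta Mathematica*, 177, 1996.

Nakhleh, J. and Nowak, R. D. Deep neural variation spaces: A unifying perspective on depth and complexity. arXiv:2607.05546, 2026.

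Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

Rubio-Madrigal, C. and Burkholz, R. Fixed aggregation features can rival GNNs. arXiv:2601.19449, 2026.

Siegel, J. W. and Xu, J. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Foundations of Computational Mathematics*, 24, 2024.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

Wagstaff, E., Fuchs, F., Engelcke, M., Posner, I., and Osborne, M. On the limitations of representing functions on sets. *ICML*, 2019.

Xu, L. and Wipf, D. Parameter-free encoders remain viable for RDB foundation models. arXiv:2607.05476, 2026.

Xu, L., Zhang, Y., Gan, Q., Wang, M., and Wipf, D. No need to train your RDB foundation model. *ICML*, 2026a. arXiv:2602.13697.

Xu, L., Hu, Y., He, J., and Wipf, D. Why tabular foundation models excel on relational data they have never seen. arXiv:2611.02936, 2026b.

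## Appendix A. Extended Related Work

**Parameter-free relational encoders.** Xu & Wipf (2026) examine whether labels inside a neighborhood justify trainable encoder parameters. Xu et al. (2026b) observe that every lossy encoder fails on some labeling rule. Our results quantify the loss for a family with only $H$ parameters. For multisets, continuous lossless aggregation needs a width that grows with the multiset size (Wagstaff et al., 2019; Corso et al., 2020), and Rubio-Madrigal & Burkholz (2026) study what fixed aggregators preserve. Our bounds instead depend on the accuracy and hold uniformly over neighborhood sizes.

**Sums of hinge functions.** The exponent $2k/(k+3)$ originates in the approximation of zonoids (Bourgain et al., 1989; Matoušek, 1996). It governs sketches for hinge-loss queries (Li et al., 2023) and the metric entropy of shallow ReLU networks (Siegel & Xu, 2024). It is the value of the mean update in (2) when the children have exponent zero.

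**Deep ReLU classes.** Exchanging the roles of data and parameters turns a tree of means into a deep network with input $b$. Such networks resemble those of E & Wojtowytsch (2020) and Nakhleh & Nowak (2026). The latter obtain an entropy lower bound for their deep ReLU classes by inheriting the shallow one. Those classes have a fixed input domain and signed weights. Here the weights are nonnegative, each mean introduces a new variable, and order statistics may be interleaved.

**Borrowed techniques.** The entropies of Lipschitz and convex functions, with their bump constructions, are due to Kolmogorov & Tikhomirov (1959) and Bronshtein (1976). Separating the linear part of a hinge from a thin slab around its crease is familiar from the zonoid literature. Lemma B.3 is a standard convex-hull estimate of the kind in Carl et al. (1999). The test functions in Appendix B.5 are localized, bent versions of ridgelets (Candès, 1999).

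## Appendix B. Technical Proofs

Constants $C,c>0$ depend only on $H$ and may change from line to line. Logarithms have base two. We write $\mathrm{Ent}(T,\eta)$ for the logarithm of the $L^2$ covering number of $T$ at radius $\eta$. Centers may be taken in $T$ at the cost of doubling the radius. Besides Fano's inequality, we use three known results.

- *Maurey (Pisier, 1981).* In a Hilbert space, each point in the convex hull of a set of vectors of norm at most $r$ is within $r/\sqrt m$ of an average of $m$ of them.
- *Bronshtein (1976).* For $d\ge1$, the convex functions on $[0,1]^d$ with bounded values and bounded Lipschitz constant have sup-norm entropy $O(\eta^{-d/2})$.
- *Varshamov–Gilbert (Tsybakov, 2009).* A set of size $n\ge8$ has at least $2^{n/8}$ subsets whose pairwise symmetric differences have size at least $n/8$.

### B.1 Reduction to Function Classes

Let $\mathcal C_1=[0,1]$, viewed as functions of no variables. If $\mathrm{agg}_h$ is a mean, let $\mathcal C_h$ consist of the finite averages of functions

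$$(u,t)\mapsto(f(u)-t)_+,\qquad f\in\mathcal C_{h-1},$$

where $t\ge0$ is a new variable. Otherwise, let $\mathcal C_h$ consist of the pointwise maxima, minima or medians of finite lists from $\mathcal C_{h-1}$. In each case we take the closure in the sup norm.

Let $(j,k,\alpha)$ be the state of (2) after layer $h$. Two facts follow by induction.

**(F1)** Each $f\in\mathcal C_h$ has $k$ variables, takes values in $[0,1]$, and is 1-Lipschitz in each variable. It vanishes if some variable is at least $1$. When its first $j$ variables are fixed, it is convex in the others.

**(F2)** The class $\mathcal C_h$ contains $0$, and it is convex if no median is used. For max and min layers, this holds because a convex combination of two maxima (or minima) is the maximum (or minimum) of the pairwise convex combinations.

Let $h_1<\dots<h_k$ be the mean layers among $2,\dots,H$, and put $h_0=1$ and $h_{k+1}=H+1$. Define

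$$t_i=b_{h_{i-1}}+\dots+b_{h_i-1},\qquad 1\le i\le k+1 .$$

Order statistics commute with nondecreasing maps, and $((x-a)_+-a')_+=(x-a-a')_+$ for $a'\ge0$. Hence, by induction on the height,

$$y_b(G)=\big(f_G(t_1,\dots,t_k)-t_{k+1}\big)_+, \tag{5}$$

where the functions $f_G$ are dense in $\mathcal C_H$. The joint density of the $t_i$ is at most $1$, and it is bounded below on compact subsets of $(0,1)^{k+1}$.

Proposition 3.3 rests on two estimates.

**Lemma B.1.** *If layer $h$ has exponent $\alpha$, then $\mathrm{Ent}(\mathcal C_h,\varepsilon)\le C\varepsilon^{-\alpha}\log^C(2+1/\varepsilon)$ for all $\varepsilon>0$.*

**Lemma B.2.** *Let $(j,k,\alpha)$ be the final state. There is a closed box in $(0,1)^{k+1}$ such that, for all large $N$, the class $\{(f-t)_+:f\in\mathcal C_H\}$ contains a finite set $T$ with $\log|T|\ge N^\alpha\log^{-C}N$ whose pairwise $L^1$ distances on the box are at least $N^{-1}\log^{-C}N$.*

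### B.2 Proof of Proposition 3.3

**Establishing (3).** Suppose that $M\ge2^{B+1}$ neighborhoods have label functions $b\mapsto y_b(G)$ that are pairwise $\delta$-separated in $L^2([0,1]^H)$. Let $p$ be uniform on them, and condition on $G_1,\dots,G_n$. For each value of the test code, the prediction is now a function of $b$ alone. Each of these at most $2^B$ functions is at distance less than $\delta/2$ from at most one label function. At least half of the neighborhoods therefore have error at least $\delta/2$, and

$$\text{risk}\ \ge\ \delta^2/8. \tag{6}$$

Apply Lemma B.2 with $N=\varepsilon^{-1}\log^{-C'}(1/\varepsilon)$ for a large constant $C'$. By (5) and the statements following it, we obtain $|T|\ge2$ neighborhoods with $\delta\ge3\varepsilon$. Thus $B(\varepsilon)>\log|T|-1$. Since $B(\varepsilon)$ is an integer, it is at least $\frac12\log|T|$, which gives (3).

**Establishing (4).** By Lemma B.1 and (5), there is a finite list of neighborhoods, of the required log-size, such that every $G$ has a representative $G^\flat$ in the list with

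$$\mathbb E_b\big(y_b(G)-y_b(G^\flat)\big)^2\le\varepsilon^2.$$

The encoder outputs the index of $G^\flat$. The decoder chooses $\hat b$ from an $\varepsilon$-grid $\Gamma\subset[0,1]^H$ to minimize

$$\hat R(b')=\frac1n\sum_i\big(y_{b'}(G_i^\flat)-y_b(G_i)\big)^2,$$

and predicts $y_{\hat b}(G^\flat_{\rm test})$.

Fix $b$ and let $R=\mathbb E\hat R$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E\exp\big(n(R(b')/2-\hat R(b'))\big)\le1$ for each $b'$. Summing over $\Gamma$ and applying Jensen's inequality gives

$$\mathbb E R(\hat b)\le2\min_\Gamma R+2\ln|\Gamma|/n .$$

The label is 1-Lipschitz in each $b_h$, so $\mathbb E_b\min_\Gamma R\le C\varepsilon^2$. The risk is therefore at most $C\varepsilon^2$ when $n\ge\varepsilon^{-2}\log(1/\varepsilon)$. Rescaling $\varepsilon$ proves (4).

For the trained encoder, run the same minimization with $G_i$ in place of $G_i^\flat$, and store $y_{\hat b}(G)$ rounded to a multiple of $\varepsilon$. The same rescaling applies. ∎

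### B.3 Proof of Lemma B.1

In this subsection, $\lesssim$ hides a factor $C\log^C(2+1/\varepsilon+1/\eta)$, where $\eta$ is the covering radius under discussion. We may assume that $\varepsilon$ is small, and we put $\varepsilon'=\varepsilon/\log^3(1/\varepsilon)$. A set $T$ has *weight* $W$ if $\mathrm{Ent}(T,\eta)\lesssim W\eta^{-2}$ for all $\eta>0$.

**Lemma B.3.** *Let the elements of $T$ have norm at most a constant $r$. If $T$ spans at most $D$ dimensions, then $\mathrm{Ent}(\mathrm{conv}\,T,\varepsilon')\lesssim D$. If $T$ has weight $W$, then $\mathrm{Ent}(\mathrm{conv}\,T,\varepsilon')\lesssim W\varepsilon^{-2}$. The weight condition is needed only for $\eta\ge c\varepsilon'$.*

*Proof:* The first claim is the volume bound. For the second, take nets at radii $\eta_i=2^{-i}r$ for $0\le i\le q$, starting from $\{0\}$ and ending with $\eta_q\in[\varepsilon'/8,\varepsilon'/4]$. Each element of $T$ is within $\eta_q$ of a sum of $q$ increments. The $i$-th increment has norm at most $3\eta_i$ and ranges over a set of log-size $\lesssim W\eta_i^{-2}$. By Maurey's lemma, averages of $\lceil9q^2\eta_i^2/\eta_q^2\rceil$ such increments cover their convex hull to radius $\eta_q/q$. These averages have log-count $\lesssim W\varepsilon^{-2}$. Sum over $i$. ∎

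We prove Lemma B.1 by induction on $h$. The case $h=1$ is immediate.

**Max, min and median layers.** Here $\alpha=j+(k-j)/2$. Place an $\varepsilon$-grid on the first $j$ variables. By (F1), each of the $O(\varepsilon^{-j})$ slices can be covered using Bronshtein's theorem, or by rounding if $k=j$. The Lipschitz property extends the cover between grid points. The total entropy is $\lesssim\varepsilon^{-\alpha}$.

**Mean layers.** Let $k$ be the new number of variables, $\alpha$ the previous exponent, and $\alpha'$ the new exponent. If $\alpha\ge2$, the functions $(f-t)_+$ have entropy $\lesssim\eta^{-\alpha}\lesssim\varepsilon^{2-\alpha}\eta^{-2}$ for $\eta\ge c\varepsilon'$. Lemma B.3 then gives $\varepsilon^{-\alpha}$, which suffices. From now on assume $\alpha<2$, so that $\alpha'<2$.

Go back to the last non-mean layer, or to layer 1 if there is none. Write its variables as $u=(u',u'')\in[0,1]^j\times[0,1]^d$. Its exponent is $\beta=j+d/2$. It is followed by $s\ge1$ means, whose variables we now call $t_1,\dots,t_s$, so $k=j+d+s$. The classes from that layer through layer $h-1$ all have exponent at most $\alpha$. In particular $\beta\le\alpha$.

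Let $F\in\mathcal C_h$ come from a tree. Descending $s$ times to a uniformly random child gives functions $F_s=F,F_{s-1},\dots,F_0=f$. Put $D_i=F_{i-1}-t_i$. Then $F_i$ is the expectation of $(D_i)_+$, given the path down to $F_i$.

**Step 1: replacing ReLUs by gates.** For $L$ a power of two, let $\Pi_L$ average over the cubes of side $1/L$ in $[0,1]^k$. Define

$$\gamma_i^L=\min\{1,(L\,\Pi_LD_i)_+\}.$$

Since $|D_i-\Pi_LD_i|\le k/L$, this gate equals $\mathbf 1\{D_i>0\}$ outside the slab $\{|D_i|\le(k+1)/L\}$. The slab meets each line in direction $t_i$ in a set of length at most $C/L$.

Choose a power of two $N$ within a factor two of $\varepsilon^{-2/(k+3-\alpha)}$. Then

$$N^k+N^{\alpha-3}\varepsilon^{-2}\le C\varepsilon^{-\alpha'}. \tag{7}$$

Let $r_i=(D_i)_+-\gamma_i^ND_i$. It is supported on the slab at scale $N$ and is bounded by $C/N$. Put $m^L=\prod_{l=1}^s\gamma_l^L$. Expanding along the path gives

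$$F=\mathbb E\Big[m^Nf-\sum_{i}t_i\prod_{l\ge i}\gamma^N_l+\sum_i r_i\prod_{l>i}\gamma^N_l\Big]. \tag{8}$$

The gates and remainders are defined for any tuple $(F_0,\dots,F_{s-1})$ from the respective classes. Consider a second tuple, marked with tildes, and let $\delta=\max_i\|F_i-\tilde F_i\|_2$. We claim that

$$\|\gamma_i^L-\tilde\gamma_i^L\|_2\le CL^{1/2}\delta,\qquad \|r_i-\tilde r_i\|_2\le CN^{-1/2}\delta. \tag{9}$$

Put $\Delta=\Pi_L(F_{i-1}-\tilde F_{i-1})$, which does not depend on $t_i$. The gates differ by at most $\min(1,L|\Delta|)$, and only on a $t_i$-interval of length $|\Delta|+2/L$. Their squared difference therefore has $t_i$-integral at most $3L\Delta^2$. This proves the first bound.

For the second bound, take $L=N$ and use

$$r_i-\tilde r_i=\big[(D_i)_+-(\tilde D_i)_+\big]-\tilde\gamma^N_i(D_i-\tilde D_i)-(\gamma^N_i-\tilde\gamma^N_i)D_i.$$

On the slab of $D_i$, its absolute value is at most $2|F_{i-1}-\tilde F_{i-1}|+C|\Delta|$. By symmetry the same holds on the other slab, and the difference vanishes elsewhere. Integrating first in $t_i$ proves (9).

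**Step 2: the two sums in (8).** The first sum is affine on each cube of side $1/N$, so it lies in a space of dimension $CN^k$.

Each term of the second sum has norm at most $CN^{-3/2}$. By (9) and $|r_i|\le C/N$, it is a $CN^{-1/2}$-Lipschitz function of the tuple. By induction, its range has entropy $\lesssim(\eta N^{1/2})^{-\alpha}$, and this entropy is zero for $\eta\ge CN^{-3/2}$. Since $\alpha<2$, the range has weight

$$N^{-3(2-\alpha)/2}N^{-\alpha/2}=N^{\alpha-3}.$$

By Lemma B.3 and (7), the expectations of both sums can be covered at cost $\lesssim\varepsilon^{-\alpha'}$. If $j+d=0$, then $m^Nf$ is piecewise constant and we are done. Assume now that $j+d\ge1$.

**Step 3: decomposing $m^Nf$.** Write $m^N=\sum_{L\le N}e_L$, where $e_L=m^L-m^{L/2}$ and $m^{1/2}=0$. The function $e_L$ is constant on cubes of side $1/L$. By the slab property,

$$\int e_L(u,t)^2\,dt\le C/L\quad\text{for every }u. \tag{10}$$

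By (9), its range has entropy $\lesssim(\eta L^{-1/2})^{-\alpha}$. This entropy vanishes for $\eta\ge CL^{-1/2}$, so the range has weight $L^{\alpha-1}$.

For powers of two $R$ and $S$, let $A_R$ average over cubes of side $1/R$ in $u'$. Let $P_S$ project orthogonally onto functions that are affine on cubes of side $1/S$ in $u''$. An operator is the identity if its variables are absent, and we set $A_{1/2}=P_{1/2}=0$. These operators commute and are bounded on $L^1$ and $L^\infty$. Put

$$f_{R,S}=(A_R-A_{R/2})(P_S-P_{S/2})f,\qquad X=\max(R,S),\qquad Y=\max(R,S^2).$$

The sum of the $f_{R,S}$ over $R,S\le2/\varepsilon$ is uniformly within $C\varepsilon$ of $f$. Moreover,

$$\|f_{R,S}\|_\infty\le C/X,\qquad\|f_{R,S}\|_1\le C/Y. \tag{11}$$

The bounds $C/R$ and $C/S$ follow from the Lipschitz property. For the $L^1$ bound $C/S^2$, fix $u'$. Applying Poincaré's inequality twice on each cube gives $\|f-P_Sf\|_1\le CS^{-2}\int|\nabla^2_{u''}f|$. By convexity the Hessian is controlled by its trace, whose integral is bounded by the divergence theorem. A nonsmooth slice is handled by extending it to a convex Lipschitz function on $\mathbb R^d$ and mollifying.

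The function $f_{R,S}$ lies in a space with a cellwise orthonormal basis of size $O(R^jS^d)=O(Y^\beta)$, whose elements are bounded by $CY^{\beta/2}$. By (11), its coefficients have $\ell^1$ norm at most $CY^{\beta/2-1}$. Maurey's lemma shows that its range has weight $Y^{\beta-2}$.

By (10) and (11),

$$\|e_Lf_{R,S}-\tilde e_L\tilde f_{R,S}\|_2\le CX^{-1}\|e_L-\tilde e_L\|_2+CL^{-1/2}\|f_{R,S}-\tilde f_{R,S}\|_2.$$

Hence the set of products $e_Lf_{R,S}$ has weight $W$ and spans $O(D)$ dimensions, where

$$W=L^{\alpha-1}X^{-2}+L^{-1}Y^{\beta-2},\qquad D=\max(L,R)^j\max(L,S)^dL^s .$$

**Step 4: covering each set of products.** If $X\le L$, then $D\le N^k$ and (7) applies. Suppose that $X>L$. Then $Y>L$ as well, and

$$D\le L^k(X/L)^{j+d},\qquad D\le L^k(Y/L)^\beta .$$

Let $\nu=2/\alpha'-1>0$. The definition of $\alpha'$ gives

$$\nu k\le3-\alpha\le3-\beta,\qquad \nu\beta\le2-\beta.$$

We also have $\nu(j+d)\le2$. For $\alpha\ge1$ this follows from $\nu k\le3-\alpha$. For $\alpha<1$ we have $\beta<1$, so $j+d=1$, $k\ge2$ and $\nu\le3/2$. Consequently,

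$$W=L^{-(3-\alpha)}(X/L)^{-2}+L^{-(3-\beta)}(Y/L)^{-(2-\beta)}\le2D^{-\nu}.$$

By Lemma B.3, the convex hull of this set can be covered at cost

$$\lesssim\min\{D,\ D^{-\nu}\varepsilon^{-2}\}\le\varepsilon^{-2/(1+\nu)}=\varepsilon^{-\alpha'}.$$

Altogether, $F$ is within $C\varepsilon$ of a sum of $O(\log^3(1/\varepsilon))$ fixed convex hulls. Each is covered to radius $\varepsilon'$ at cost $\lesssim\varepsilon^{-\alpha'}$. Adding the covers and rescaling $\varepsilon$ completes the induction. ∎

### B.4 Proof of Lemma B.2

The median of $m$ nonnegative functions and $m-1$ zeros is the minimum of those functions. It therefore suffices to treat mean, max and min, and so all classes are convex by (F2). From here on, $\lesssim$ and $\gtrsim$ hide factors $C\log^CN$.

Let $Q\subset(0,1)^k$ be a closed box. Membership in a class now refers to restrictions to $Q$, and $\|\varphi\|_*$ is the sup norm plus the Lipschitz constant on $Q$. We track two properties.

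A class is **flexible** on $Q$ if there are an affine function $\ell_0>0$, an interior point $u^*$, linearly independent linear forms $\lambda_1,\dots,\lambda_k$ and a number $\rho>0$, such that the class contains $\ell_0+\varphi$ in each of these cases:

1. $\varphi$ is affine and $\|\varphi\|_*\le\rho$.
2. $\varphi$ depends only on the first $j$ variables and $\|\varphi\|_*\le\rho$.
3. $\varphi(u)=\rho|\lambda_i(u-u^*)-x|$ for some $i$ and some $|x|\le\rho$.

By convexity, $\rho$ can always be decreased.

A class is **$\alpha$-rich** on $Q$ if, for all large $N$, it has a finite subset $T$ and $Q$ has a grid with $M_l$ equal parts along axis $l$, such that

$$\prod_lM_l\lesssim N^\alpha,\qquad\log|T|\gtrsim N^\alpha,\qquad\|\Pi(f-f')\|_{L^1(Q)}\gtrsim1/N$$

for all distinct $f,f'\in T$. Here $\Pi$ averages over the cells of the grid.

We show by induction that each $\mathcal C_h$ is flexible and rich, with its own exponent, on some box. For $k=0$, the box is a point, and we take $\ell_0=1/2$ and $T=\{1/2,1/2+1/N\}$. Max and min layers leave this class unchanged, so for those layers we may assume $k\ge1$.

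**Max layers.** Flexibility persists because the class grows. Write $u=(u',u'')$, where $u'$ holds the first $j$ variables. Let $\psi$ be convex in $u''$, with $\|\psi\|_*=x$ sufficiently small. For interior $z$, let $\xi_z$ be a subgradient of $\psi(z',\cdot)$ at $z''$. Then $|\xi_z|\le x$ and

$$\psi(u)=\sup_z\big[\psi(z)+\xi_z\cdot(u''-z'')-x|u'-z'|\big].$$

By cases 1 and 2 and convexity, adding $\ell_0$ to any bracket gives a member of the old class. Maxima over fine finite sets of points $z$ converge uniformly. Hence the new class contains $\ell_0+\psi$.

**Min layers.** Shrink $Q$ to a cube around $u^*$ on which $|\lambda_i(z-u^*)|\le\rho$ for all $i$. Every $\psi$ with sufficiently small $\|\psi\|_*$ satisfies

$$\psi(u)=\inf_{z\in Q}\Big[\psi(z)+\frac{\rho}{k+1}\sum_i|\lambda_i(u-z)|\Big].$$

Each bracket is the average of one function from case 1 and $k$ functions from case 3. Passing to fine finite sets of points $z$ again shows that the new class contains $\ell_0+\psi$. In particular it is flexible with $j=k$.

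**Richness after a max or min.** In both cases, with $j$ updated, the new class contains $\ell_0+\psi$ for every $\psi$ of small norm that is convex in $u''$. Take $M_l=\lceil N\rceil$ for $l\le j$ and $M_l=\lceil\sqrt N\rceil$ otherwise. On each cell $R$, let $\phi_R$ be a copy of a fixed smooth nonnegative bump of height one, rescaled to be supported inside $R$. For a set $E$ of cells, put

$$\psi_E=\theta|u''|^2+\theta^2N^{-1}\sum_{R\in E}\phi_R .$$

For a small constant $\theta$, this function has small norm and is convex in $u''$. The Varshamov–Gilbert bound gives $2^{cN^{(j+k)/2}}$ sets $E$ whose cell averages are $c/N$ apart in $L^1$. The class is thus $(j+k)/2$-rich.

**Flexibility after a mean.** Let $\mathcal C$ be the old class and $\mathcal C'$ the new one. Put

$$a=\min_Q\ell_0,\qquad I=[a^2/8,\ a/2],\qquad\ell_1=(a/4)\,\ell_0.$$

Since $\ell_0\le1$, the range of $\ell_1$ lies in the interior of $I$. Since $0\in\mathcal C$, all affine functions close to $\ell_1$ belong to $\mathcal C$. We work on $Q\times I$, with $\ell_0'=(\ell_0-t)/2$.

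Decrease $\rho$ so that every $\varphi$ in cases 1–3 is bounded by $a/4$. Then $\ell_0+\varphi-t>0$, so $x(\ell_0+\varphi-t)\in\mathcal C'$ for all $x\in[0,1]$. Letting $x$ vary near $1/2$ gives case 1. Taking $x=1/2$ gives case 2, and case 3 for the old linear forms.

The new interior point is $(u^*,\ell_1(u^*))$. The new form, evaluated relative to this point, is $\lambda=\ell_1(u)-t$. It is independent of the old forms because it involves $t$. For small $x$ we have $(\lambda-x)_+\in\mathcal C'$, and

$$\ell_0'+\rho'|\lambda-x|=2\rho'(\lambda-x)_++(1-2\rho')\,\frac{\ell_0'-\rho'(\lambda-x)}{1-2\rho'}.$$

For small $\rho'$, the fraction belongs to $\mathcal C'$ by case 1. This proves case 3 for the new form.

**Richness after a mean.** For $f\in\mathcal C$, the function $\frac34\ell_0+\frac14f-t$ is positive on $Q\times I$. Leaving the $t$ axis undivided, we conclude that

$$\text{if }\mathcal C\text{ is flexible and }\alpha\text{-rich on }Q,\text{ then }\{(f-t)_+:f\in\mathcal C\}\text{ is }\alpha\text{-rich on }Q\times I. \tag{12}$$

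So $\mathcal C'$ is $\alpha$-rich. Lemma B.4 below supplies the second term of the maximum in (2), which completes the induction. Finally, apply (12) to $\mathcal C_H$. Since $\Pi$ is an $L^1$ contraction, Lemma B.2 follows. ∎

### B.5 Amplification by a Mean Layer

**Lemma B.4.** *Let $\mathcal C=\mathcal C_{h-1}$ be convex, with $k-1$ variables and exponent $\alpha$, and suppose it is flexible and $\alpha$-rich on $Q$. If $\mathrm{agg}_h$ is a mean, then $\mathcal C_h$ is $\frac{2k}{k+3-\alpha}$-rich on $Q\times I$, with $I$ as above.*

*Proof:* Rescale $Q\times I$ to $[0,1]^k$, applying the same increasing affine map to $t$ and to the values of the functions in $\mathcal C$. This multiplies $(f-t)_+$ by a constant. The class remains convex, uniformly bounded and uniformly Lipschitz. It contains all affine functions near an affine function $\ell_1$ whose range lies in $(0,1)$. Note also that $\alpha\le k-1$, by induction from (2).

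Let $N$ be a large integer, and take $T$, $(M_l)$ and $\Pi$ from the definition of richness.

**Step 1: localizing the packing.** If $\alpha>0$, Lemma B.1 covers $\mathcal C$ by at most $|T|^{1/2}$ balls of $L^2$ radius $\lesssim1/N$. Replace $T$ by its intersection with the most populated ball, which at worst halves $\log|T|$. If $\alpha=0$, there are no variables, and we use two constants at distance $c/N$. In either case $|T|\ge2$, and there are $f_\circ\in T$ and $1\le K\lesssim1$ such that, for distinct $f,f'\in T$,

$$\|f-f_\circ\|_2\le K/N,\qquad\|\Pi(f-f')\|_1\ge1/(KN). \tag{13}$$

**Step 2: positioning the children.** Consider slopes $\xi$ with $\xi_l\in(M_l/N)\mathbb Z\cap[0,c]$. There is at least one, and their number is at least $\prod_l(cN/M_l)\gtrsim N^{k-1-\alpha}$. Keep $P\ge1$ of them, with

$$N^{k-1-\alpha}\lesssim P\le N^{k-1-\alpha}.$$

A *slot* is a pair $i=(\xi,q)$ of a retained slope and an integer $q\in[0,cN]$. The number $m_0$ of slots lies between $cNP$ and $NP$. Put $\theta=c'K^{-3}$ and

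$$w_i(u)=\theta f_\circ(u)+(1-\theta)\ell_1(u)+\xi\cdot u+q/N .$$

For small $c$ and $c'$, each child $w_i+\theta(f-f_\circ)$ with $f\in T$ belongs to $\mathcal C$. Its range lies in a fixed compact subset of $(0,1)$.

Let $\Lambda(x)=(1-|x|)_+=(x+1)_+-2x_++(x-1)_+$, and define

$$Z_i^f(u,t)=\Lambda\big(N(w_i(u)-t)+N\theta(f-f_\circ)(u)\big).$$

This function is $CN$-Lipschitz and is supported within $1/N$ of the graph of the child. In particular $\|Z_i^f\|_2^2\le2/N$.

**Step 3: a measurement for each slot.** Choose a nonzero function $\chi$ whose Fourier transform is smooth, even, nonnegative and supported in $\{1/4\le|\omega|\le1/2\}$. Put $\psi=\chi'$. For $e\in L^2([0,1]^k)$, define a function of $u$ by

$$S_ie=\Pi\Big[N\int_0^1e(u,t)\,\psi\big(N(w_i(u)-t)\big)\,dt\Big].$$

We claim that

$$\sum_i\|S_ie\|_2^2\le CN\|e\|_2^2. \tag{14}$$

Fix a cell $R$ and coefficients $a_i$. Plancherel's theorem in $t$ gives

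$$\Big\|\sum_ia_i\,\psi(N(w_i-t))\Big\|^2_{L^2(R\times\mathbb R)}=\frac1N\int|\hat\psi(\omega)|^2\int_R\Big|\sum_{\xi,q}a_{\xi,q}\,e^{2\pi\mathrm i\omega(N\xi\cdot u+q)}\Big|^2du\,d\omega .$$

For $\omega$ in the support of $\hat\psi$, enlarge $R$ to a box with sides $1/(|\omega|M_l)$. Its volume is at most $4^{k-1}|R|$, and exponentials with different slopes are orthogonal on it. Next bound $|\hat\psi|$ by a constant and integrate over $\omega\in[-1/2,1/2]$, where different values of $q$ are orthogonal. The expression above is therefore at most $C|R|N^{-1}\sum_i|a_i|^2$. By duality,

$$\sum_i\big|\langle e\mathbf 1_R,\ \psi(N(w_i-t))\rangle\big|^2\le C|R|N^{-1}\|e\mathbf 1_R\|_2^2.$$

Multiplying by $N^2/|R|$ and summing over the cells proves (14).

Each measurement also identifies the child in its own slot. Indeed,

$$S_iZ_i^f=\Pi\,\Psi\big(N\theta(f-f_\circ)\big),\qquad\Psi(x)=\int\Lambda(\tau+x)\psi(\tau)\,d\tau .$$

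The function $\Psi$ has a bounded second derivative, and $\Psi(0)=0$ because $\psi$ is odd. Since $\hat\Lambda(\omega)=(\sin\pi\omega/\pi\omega)^2$, we have $\Psi'(0)=\int4\pi^2\omega^2\hat\Lambda\hat\chi>0$. Taylor's theorem and (13) give, for distinct $f,f'\in T$,

$$\|S_iZ_i^f-S_iZ_i^{f'}\|_2\ \ge\ \|S_iZ_i^f-S_iZ_i^{f'}\|_1\ \ge\ \Psi'(0)\theta/K-C\theta^2K^2\ \ge\ \zeta. \tag{15}$$

Here $\zeta=\Psi'(0)\theta/(2K)\gtrsim1$, and the last inequality holds when $c'$ is small enough.

**Step 4: reducing interference.** Draw $f_i$ independently and uniformly from $T$. Put $Z_i=Z_i^{f_i}$ and $V_i=Z_i-\mathbb EZ_i$. By (14),

$$\sum_i\mathbb E\|S_iV_{i'}\|_2^2\le C\quad\text{for every slot }i'.$$

Let $J=\lceil C_1/\zeta^2\rceil\lesssim1$, where $C_1$ is a large constant chosen below. Keep a uniformly random set of $m=\lfloor m_0/J\rfloor$ slots. Two distinct slots both survive with probability at most $(m/m_0)^2$. Some choice of the kept slots therefore satisfies

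$$\sum_{i\ne i'\ \text{kept}}\mathbb E\|S_iV_{i'}\|_2^2\le Cm/J. \tag{16}$$

Fix this choice. All sums below run over kept slots. Define

$$F=\frac1m\sum_i\big(w_i+\theta(f_i-f_\circ)-t\big)_+\in\mathcal C_h,\qquad Z=\sum_iZ_i,\qquad V=Z-\mathbb EZ.$$

For $t\in[1/N,1-1/N]$,

$$Z(u,t)=mN\big[F(u,t-1/N)-2F(u,t)+F(u,t+1/N)\big], \tag{17}$$

and $Z$ vanishes for other $t$.

**Step 5: approximating $V$ from a net.** Let $\Pi'$ average over cubes of side $1/(JN)$ in $[0,1]^k$, and put

$$\eta=\frac{\sqrt P}{J^3mN}.$$

Among the possible values of $F$, choose a maximal set $T'$ that is $\eta$-separated in the seminorm $\|\Pi'\cdot\|_1$. Let $F^\flat\in T'$ be a point within $\eta$ of $F$, and let $Z^\flat$ correspond to it through (17). The operator $\Pi'$ commutes with shifts by $1/N$, so

$$\|\Pi'(Z-Z^\flat)\|_1\le4mN\eta.$$

Let $\mathrm{clip}$ truncate to $[-\tau,\tau]$ with $\tau=J\sqrt P$. Then $\hat V=\mathrm{clip}\,\Pi'(Z^\flat-\mathbb EZ)$ is a function of $F^\flat$. We claim that

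$$\mathbb E\|V-\hat V\|_2^2\le CP/J^2. \tag{18}$$

There are three contributions.

- *Averaging.* Each $Z_i$ oscillates by at most $C/J$ on a cube, and the cubes meeting its support have total volume at most $C/N$. By independence, $\mathbb E\|V-\Pi'V\|_2^2\le Cm/(NJ^2)\le CP/J^2$.

- *Clipping.* The $f_i$ are identically distributed and the integer translates of $\Lambda$ sum to one. Summing over $q$ for each slope gives $\sum_i\mathbb EZ_i\le P$ at every point. As $0\le Z_i\le1$, independence yields $\mathbb EV^4\le3P^2+P\le4P^2$. Hence $\mathbb E\|\Pi'V-\mathrm{clip}\,\Pi'V\|_2^2\le\mathbb E\|V\|_4^4/\tau^2\le4P/J^2$.

- *Replacing $F$ by $F^\flat$.* Clipping is 1-Lipschitz and bounded by $\tau$. So $\|\mathrm{clip}\,\Pi'V-\hat V\|_2^2\le2\tau\cdot4mN\eta=8P/J^2$.

Together these prove (18).

**Step 6: decoding the children.** Estimate $S_iZ_i$ by $S_i\hat V+\mathbb ES_iZ_i$. The error is

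$$S_i(\hat V-V)+\sum_{i'\ne i}S_iV_{i'}.$$

The $V_{i'}$ are independent and centered. By (14), (16), (18) and $m\ge cNP/J$, the mean squared norm of this error, averaged over $i$, is at most

$$\frac Cm\Big(\frac{NP}{J^2}+\frac mJ\Big)\le\frac CJ .$$

The constant here does not depend on $C_1$. By (15) and Markov's inequality, nearest-neighbor decoding recovers $f_i$ from $F^\flat$ with average error probability at most $4C/(J\zeta^2)$. Choose $C_1$ so that this is at most $1/100$.

Since $|T|\ge2$, Fano's inequality and concavity of the binary entropy show that the average mutual information $\mathrm I(f_i;F^\flat)$ is at least $\frac12\log|T|$. The $f_i$ are independent, so

$$\log|T'|\ \ge\ \mathrm I\big((f_i)_i;F^\flat\big)\ \ge\ \sum_i\mathrm I(f_i;F^\flat)\ \ge\ \frac m2\log|T|\ \gtrsim\ N^{k-\alpha}N^\alpha=N^k .$$

The grid of $\Pi'$ has $(JN)^k\lesssim N^k$ cells, and the separation of $T'$ is

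$$\eta\gtrsim N^{-2}P^{-1/2}\ge N^{-(k+3-\alpha)/2}.$$

Given any large $N'$, take $N=\lceil(N')^{2/(k+3-\alpha)}\rceil$. These three estimates are then the conditions for $\frac{2k}{k+3-\alpha}$-richness at scale $N'$. ∎

### B.6 Proof of Proposition 3.4

Divide $[0,1/4]$ into $M\ge8$ equal intervals. For a set $E$ of intervals, form a list of $4M$ values. It has $2M$ copies of $1$, the two endpoints of each interval in $E$, and two copies of the midpoint of each other interval. Let $f_E(t)$ be the average of $(x-t)_+$ over this list. On $[0,1/4]$ we have $f_E\ge3/8$. The difference $f_E-f_\emptyset$ is positive in the interiors of the intervals in $E$ and is zero elsewhere.

A node of height two computes $(f_E(b_1)-b_2)_+$ if each of its children has a single leaf carrying one value of the list. Let the root of $G_E$ have seven children: two for $f_E$, two for $f_\emptyset$, and three whose leaves are all zero.

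Suppose that $b_1\le1/4$ and $b_2,b_3\le1/8$. If $b_1$ is interior to an interval in $E$, the child values have multiplicities $2,2,3$, so the mode and the label are zero. Otherwise the multiplicities are $4,3$, and the label is $f_\emptyset(b_1)-b_2-b_3\ge1/8$.

By the Varshamov–Gilbert bound, there are $2^{M/8}$ sets $E$ whose label functions have pairwise squared $L^2$ distance at least

$$\frac1{8^2}\cdot\frac1{32}\cdot\frac1{8^2}=2^{-17}.$$

Take $M\ge8(B+1)$ and apply (6). ∎
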